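\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{problem}{\bf Problem}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{\LARGE\bf A Short Proof of Instability for the Hamiltonian System of a Minimum-Energy Pendulum Swing-Up Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a pendulum on a massless cart is swung up with a cost on the input alone, the associated Hamiltonian system has a resonant equilibrium at the hanging position. Sakamoto derived its instability from a fourth-order normal form. We give an elementary proof for all positive values of the physical parameters. In coordinates where the pendulum energy is a sum of squares, a quadratic form $V$ satisfies $\dot V\ge cV^2$ near the equilibrium on the zero level of the Hamiltonian, and this forces solutions to escape. For the same model, we also prove that no nonconstant solution is asymptotic to this equilibrium, that the monodromy matrix of every free oscillation of amplitude in $(0,\pi)$ has a single Jordan block of size four, and that no optimal swing-up from rest at the hanging position exists.
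\end{abstract}

\section{Introduction}
The swing-up of a pendulum has been approached both by energy control \cite{AF} and by optimal control \cite{HS}. Over an infinite horizon, an optimal control is known to exist under stabilizability, detectability and growth conditions \cite{Sak23}. Detectability is lost if the cost penalizes only the input.

This case is the subject of Sakamoto's paper \cite{Sak}. Its main analytical result \cite[Proposition~4.1]{Sak} is that the associated Hamiltonian system is unstable at the hanging equilibrium. The linearization there has a double pair of imaginary eigenvalues and is not diagonalizable. Such an equilibrium can be either stable or unstable, and the usual test is the sign of one fourth-order normal form coefficient \cite{LM,MPY}. That coefficient is zero in the normal form obtained in \cite{Sak}. The argument of \cite{Sak}, which is the only earlier one we know, therefore treats the system directly. It proceeds through a linear symplectic transformation, a fourth-order expansion, a scaling, Sokol'skii's coordinates and a Lie transformation, and ends with an appeal to Chetaev's theorem \cite{Che}.

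In this paper, we replace these steps by one explicit change of the state variables and the differentiation of one quadratic form. The change of variables turns the free motion of the pendulum into a rotation with variable speed. On the zero level of the Hamiltonian, this speed is a common positive factor of all four equations, so it has no effect on signs. The computation is exact, and no instability theorem is invoked.

Several ingredients have precedents. Combining a function of the type $\bm x^\top\bm p$ with conservation of energy is a classical device in the inversion of the Lagrange--Dirichlet theorem, associated with Chetaev, Palamodov and Kozlov; see \cite{RHL,Pal}. Our quadratic form agrees to leading order with the Chetaev function of \cite{Sak}, and our coordinates come from the familiar half-angle substitution for the pendulum. The contribution is the observation that, in these coordinates and on this level set, no normalization is needed.

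The instability proof is contained in \S\ref{sec:stability}. In \S\ref{sec:connection}, on which that proof does not depend, we settle the question about heteroclinic orbits posed in \cite{Sak}. We also prove the Floquet structure observed there numerically and the nonexistence of an optimal control suggested there.

\section{Problem setting}\label{sec:setting}
We use the model of \cite{Sak}. Let $m,l,g>0$ be arbitrary, and put $\kappa=\sqrt{g/l}$ and $\mu(\theta)=\frac13+\sin^2\theta$. The angle $\theta$, measured from the upright position, obeys
\begin{equation}
\mu(\theta)\ddot\theta+\dot\theta^2\sin\theta\cos\theta-\kappa^2\sin\theta
=-\frac{\cos\theta}{ml}\,u. \label{eq:pendulum}
\end{equation}
We write this as $\dot{\bm x}=f(\bm x)+G(\bm x)u$ with $\bm x=(\theta,\dot\theta)$. The swing-up problem asks for the minimum of
\begin{equation}
J=\int_0^\infty u(t)^2\,dt \label{eq:cost}
\end{equation}
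over all $u\in L^2(0,\infty)$ for which the solution with $\bm x(0)=(\pi,0)$ tends to $(0,0)$ as $t\to\infty$. The associated Hamiltonian and Hamiltonian system are
\begin{gather}
H(\bm x,\bm p)=\bm p^\top f(\bm x)-\tfrac14\bigl(\bm p^\top G(\bm x)\bigr)^2,\label{eq:H}\\
\dot{\bm x}=\frac{\partial H}{\partial\bm p},\qquad
\dot{\bm p}=-\frac{\partial H}{\partial\bm x}.\label{eq:ham}
\end{gather}
We call $(\bm x,\bm p)=(\pi,0,0,0)$ the \emph{hanging equilibrium} and $(0,0,0,0)$ the \emph{upright equilibrium}. The eigenvalues at the former are $\pm j\sqrt{3g/l}$, each of them double. The plane $\bm p=0$ is invariant and carries the free motion $\dot{\bm x}=f(\bm x)$.

\begin{problem}\label{pb:1}
Show that the hanging equilibrium of (\ref{eq:ham}) is unstable in the sense of Lyapunov: there are solutions that start arbitrarily close to it and leave a fixed neighborhood.
\end{problem}
\begin{problem}\label{pb:2}
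Decide whether an orbit of (\ref{eq:ham}) joins the two equilibria, and whether the swing-up problem has a minimizer.
\end{problem}

\section{Stability analysis}\label{sec:stability}
\subsection{Transformation of the state}\label{sub:coordinates}
Let $y=\theta-\pi$. With $\mu=\frac13+\sin^2y$, equation (\ref{eq:pendulum}) reads
\begin{equation}
\sqrt\mu\,\frac{d}{dt}\bigl(\sqrt\mu\,\dot y\bigr)
=-\kappa^2\sin y+\frac{\cos y}{ml}\,u. \label{eq:y}
\end{equation}
On the strip $|y|<\pi$ we take the smooth coordinates
\[
q=2\kappa\sin(y/2),\qquad v=\sqrt\mu\,\dot y .
\]
Since $\kappa^2\sin y=\kappa\cos(y/2)\,q$, equation (\ref{eq:y}) becomes
\begin{equation}
\dot q=\omega(q)v,\qquad \dot v=-\omega(q)q+b(q)u, \label{eq:qv}
\end{equation}
where
\[
\omega=\frac{\kappa\cos(y/2)}{\sqrt\mu}>0,\qquad b=\frac{\cos y}{ml\sqrt\mu}
\]
are regarded as smooth functions of $q\in(-2\kappa,2\kappa)$.

Define the new costates $\xi,\eta$ by $\bm p^\top d\bm x=\xi\,dq+\eta\,dv$. Then $\bm z=(q,v,\xi,\eta)$ are canonical coordinates, and the hanging equilibrium is $\bm z=0$. By (\ref{eq:qv}), we have $\bm p^\top f=\omega(v\xi-q\eta)$ and $\bm p^\top G=b\eta$. Hence
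\[
H=\omega K,\quad K=v\xi-q\eta-\tfrac12\beta(q)\eta^2,\quad \beta=\frac{b^2}{2\omega},
\]
and $\beta(0)>0$.

The level $H=0$ is invariant. At its points $K=0$, so that $\nabla H=\omega\nabla K$. Solutions of (\ref{eq:ham}) on this level therefore satisfy
\begin{equation}
\begin{aligned}
\dot q&=\omega v, & \dot\xi&=\omega\bigl(\eta+\tfrac12\beta'\eta^2\bigr),\\
\dot v&=-\omega(q+\beta\eta),\quad & \dot\eta&=-\omega\xi,
\end{aligned}\label{eq:zero}
\end{equation}
where $\beta'=d\beta/dq$.

\subsection{Proof of instability}\label{sub:proof}
From (\ref{eq:zero}) we get the two identities
\begin{align*}
\frac{d}{dt}(q\xi+v\eta)&=-\omega\bigl(\beta-\tfrac12q\beta'\bigr)\eta^2,\\
\frac{d}{dt}(\xi\eta)&=\omega\bigl(\eta^2-\xi^2+\tfrac12\beta'\eta^3\bigr).
\end{align*}
Set $a=\beta(0)/2>0$ and
\[
V=-(q\xi+v\eta)-a\xi\eta,\qquad \rho=\sqrt{\xi^2+\eta^2}.
\]
Then, on $H=0$,
\[
\dot V=\omega\Bigl[a\xi^2+\bigl(\beta-a-\tfrac12(q+a\eta)\beta'\bigr)\eta^2\Bigr].
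\]
Both coefficients in the square bracket equal $a$ at $\bm z=0$. Moreover, the Cauchy--Schwarz inequality gives
\begin{equation}
|V|\le(1+a)\,|\bm z|\,\rho. \label{eq:Vbound}
\end{equation}
Consequently, there are a closed ball $B$ centered at $\bm z=0$ and a constant $c>0$ such that
\begin{equation}
\dot V\ge c\rho^2\ge cV^2\quad\text{on } B\cap\{H=0\}. \label{eq:key}
\end{equation}

For small $\varepsilon>0$, start at $\bm z(0)=(\varepsilon,0,-\varepsilon,0)$, where $H=0$ and $V=\varepsilon^2$. As long as the solution remains in $B$, (\ref{eq:key}) shows that $V\ge\varepsilon^2$ and $\frac{d}{dt}(1/V)\le-c$, so that
\[
0<1/V(t)\le\varepsilon^{-2}-ct .
\]
The solution must therefore leave the compact set $B$ by the time $1/(c\varepsilon^2)$. As $B$ does not depend on $\varepsilon$, Problem~\ref{pb:1} is solved.

\begin{proposition}\label{prop:main}
For all $m,l,g>0$, the hanging equilibrium of (\ref{eq:ham}) is unstable in the sense of Lyapunov. The escaping solutions can be chosen in the level $H=0$.
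\end{proposition}

\begin{remark}
\begin{enumerate}
\item Undoing the linear transformation of \cite{Sak} turns its Chetaev function into $-(yp_1+\dot yp_2)-\frac12p_1p_2$. This is the quadratic part of our $V$ for the parameter values used there. In \cite{Sak}, Chetaev's theorem is applied on a region $\{V>0,\ \Theta<0\}$, where $\Theta$ is another quadratic form. The theorem requires $V=0$ on the boundary, so the boundary part $\{V>0,\ \Theta=0\}$ calls for a further argument. No such issue arises on the invariant level $H=0$.
\item We used only the form (\ref{eq:qv}), with $\omega,b$ smooth, $\omega>0$ and $b(0)\ne0$. The proof thus applies at the origin to the Hamiltonian (\ref{eq:H}) of any smooth system
\[
\mu(y)\ddot y+\tfrac12\mu'(y)\dot y^2+U'(y)=\gamma(y)u
\]
with $\mu>0$, $U(0)=U'(0)=0$, $U''(0)>0$ and $\gamma(0)\neq0$. Near $y=0$, one takes $q=\operatorname{sgn}(y)\sqrt{2U(y)}$ and $v=\sqrt\mu\,\dot y$, which give $\omega=q'(y)/\sqrt\mu$ and $b=\gamma/\sqrt\mu$.
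\end{enumerate}
\end{remark}

\section{Motions between the hanging and upright positions}\label{sec:connection}
Throughout this section, the system is the pendulum (\ref{eq:pendulum}) with arbitrary $m,l,g>0$.

\subsection{Absence of heteroclinic orbits}
Suppose that a solution of (\ref{eq:ham}) satisfies $\bm z(t)\to0$ as $t\to-\infty$, or as $t\to+\infty$. Then $H=0$ along it, and it lies in $B$ for all $t$ in a half-line $I$. Because $\{\rho=0\}$ is invariant, either $\rho\equiv0$ or $\rho>0$ on $I$.

In the second case, (\ref{eq:zero}) and (\ref{eq:key}) give a constant $C$ such that
\[
|\dot\rho|=\frac{\omega|\beta'\xi|\eta^2}{2\rho}
\le\tfrac12\omega|\beta'|\rho^2\le C\dot V\quad\text{on } I.
\]
We integrate between $t$ and the infinite end of $I$, where $\rho$ and $V$ tend to zero. With (\ref{eq:Vbound}), this yields
\[
\rho(t)\le C|V(t)|\le C(1+a)\,|\bm z(t)|\,\rho(t),
\]
which is impossible once $|\bm z(t)|$ is small. Hence $\rho\equiv0$. Then $q^2+v^2$ is constant by (\ref{eq:zero}), and so $\bm z\equiv0$. This answers the first half of Problem~\ref{pb:2}.

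\begin{proposition}\label{prop:weak}
No nonconstant solution of (\ref{eq:ham}) tends to the hanging equilibrium in forward or backward time. In particular, no heteroclinic orbit joins it to the upright equilibrium.
\end{proposition}

Propositions~\ref{prop:main} and \ref{prop:weak} show that the equilibrium is weakly unstable in the sense of Zampieri \cite{Zam}. They do not exclude swing-up trajectories of (\ref{eq:ham}) that start from $\bm x=(\pi,0)$ with $\bm p\neq0$.

\subsection{Periodic orbits and their monodromy matrices}
Write $\bm w=(q,v)^\top$, and let $\varphi_t$ be the flow of the free vector field $F(\bm w)=\omega(q)(v,-q)^\top$. The oscillation of amplitude $A\in(0,\pi)$ is the circle $|\bm w|=r$ with $r=2\kappa\sin(A/2)$. Together with $\bm p=0$, it is a periodic orbit of (\ref{eq:ham}), of period
\[
T(r)=\int_0^{2\pi}\frac{d\phi}{\omega(r\sin\phi)} .
\]
In terms of $s=\sin^2(y/2)=q^2/(4\kappa^2)$,
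\[
\frac{\kappa^2}{\omega^2}=\frac{1}{3(1-s)}+4s .
\]
The right side has a positive derivative in $s$, and hence $T'(r)>0$.

Fix $\bm w_0$ on the circle. Put $\bm w(t)=\varphi_t(\bm w_0)$, $\Phi(t)=D\varphi_t(\bm w_0)$, $P=\Phi(T)$ and $\bm e=(0,1)^\top$. Along the orbit, the variational equation of (\ref{eq:ham}) in the coordinates $\bm z$ has the coefficient matrix
\[
\bmat{DF&-\frac12b^2\bm e\bm e^\top\\0&-DF^\top}.
\]
By variation of constants, the monodromy matrix is
\begin{gather*}
M=\bmat{P&-PW\\0&P^{-\top}},\\
W=\frac12\int_0^Tb^2\,\Phi^{-1}\bm e\bm e^\top\Phi^{-\top}dt .
\end{gather*}
Differentiating $\varphi_{T(|\bm w|)}(\bm w)=\bm w$ at $\bm w_0$ gives $P=I_2+N$, where
\[
N=-\tau F_0\bm w_0^\top,\quad F_0=F(\bm w_0)\ne0,\quad \tau=T'(r)/r>0 .
\]
Since $\bm w_0^\top F_0=0$, we have $N^2=0$, $NP=N$ and $P^{-\top}=I_2-N^\top$. Block multiplication now shows that
\[
(M-I_4)^3=\bmat{0&NWN^\top\\0&0},\qquad (M-I_4)^4=0 .
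\]
Finally, differentiating $|\varphi_t(\bm w)|^2=|\bm w|^2$ at $\bm w_0$ gives $\bm w_0^\top\Phi(t)^{-1}=\bm w(t)^\top$. Therefore
\[
NWN^\top=\frac{\tau^2}{2}\Bigl(\int_0^Tb^2v^2\,dt\Bigr)F_0F_0^\top .
\]
This matrix is nonzero, because $bv\ne0$ where the circle crosses $q=0$. A change of coordinates only conjugates $M$, so the numerical observation of \cite{Sak} holds for the whole family.

\begin{proposition}
For every $A\in(0,\pi)$, the monodromy matrix of (\ref{eq:ham}) along the free oscillation of amplitude $A$ is similar to a single $4\times4$ Jordan block with eigenvalue $1$.
\end{proposition}

\subsection{Nonexistence of an optimal control}
We apply the energy pumping idea of \cite{AF} with a small gain. For linear systems, the analogous phenomenon is known as null controllability with vanishing energy \cite{PZ}. By (\ref{eq:y}), the energy $E=\frac12\mu\dot y^2+\kappa^2(1-\cos y)$ satisfies
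\[
\dot E=hu,\qquad h=\frac{\dot y\cos y}{ml}.
\]
The set $D=\{(y,\dot y):|y|\le\pi,\ E\le2\kappa^2\}$ is compact. On its boundary $E=2\kappa^2$. This boundary consists of the points $(\pm\pi,0)$ and the two free orbits joining them, which are the open half-circles $|\bm w|=2\kappa$, $v\gtrless0$.

Start from $(y,\dot y)=(0,0)$ and apply $u=1$ for a short time $\varepsilon$. The cost is $\varepsilon$, and at the end $\dot y=3\varepsilon/(ml)+o(\varepsilon)$, so the state is in the interior of $D$ with $E>0$. Next, apply the feedback $u=\varepsilon h$ for as long as $E<2\kappa^2$. In this phase $u^2=\varepsilon\dot E$. Thus $E$ is nondecreasing and the additional cost is at most $2\kappa^2\varepsilon$. There are two cases.

If the state reaches $\partial D$ in finite time, we set $u=0$ from then on. The state then tends to one of the points $(\pm\pi,0)$.

Otherwise the closed-loop solution stays in $D$ forever, and we use LaSalle's argument. Its limit set is nonempty, connected and invariant, and $E$ is a positive constant on it. Along any orbit in this set, $\varepsilon h^2=\dot E=0$. Hence $u=0$ and $\frac{d}{dt}\sin y=0$, so $y$ is constant. Now (\ref{eq:y}) gives $\sin y=0$, and $E>0$ gives $y=\pm\pi$. By connectedness, the state again tends to one of the points $(\pm\pi,0)$.

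Equation (\ref{eq:y}) is invariant under $(y,u)\mapsto(-y,-u)$, so we may assume that the limit is $y=-\pi$, that is, $\bm x=(0,0)$. We have constructed an admissible control with $J\le(1+2\kappa^2)\varepsilon$. On the other hand, $J=0$ forces $u=0$ almost everywhere, and then the pendulum never moves. This completes the answer to Problem~\ref{pb:2}.

\begin{proposition}
In the swing-up problem (\ref{eq:pendulum})--(\ref{eq:cost}) with $\bm x(0)=(\pi,0)$, the infimum of $J$ is zero and is not attained.
\end{proposition}

\section{Conclusions}
The instability of the hanging equilibrium follows from the single inequality (\ref{eq:key}), which is obtained by writing the pendulum as a rotation and restricting the Hamiltonian system to its zero level. The same inequality rules out nonconstant orbits asymptotic to that equilibrium. The Jordan block of size four reflects two facts: the period of the free oscillations has a nonzero derivative with respect to the amplitude, and the input can change their energy. Changing the energy slowly makes the swing-up from rest arbitrarily cheap, so that no optimal control exists for it.

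\end{document}
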